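# Repairing Marginals over Large Domains with Local Non-Negativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $n$ attributes is $k$-wise uniform if all of its $k$-way marginals are uniform. Alon, Goldreich and Mansour asked how far a distribution can be from $k$-wise uniform when each marginal is within $\epsilon$ of uniform. For binary attributes the answer is $n^{\Theta(k)}\epsilon$. For attributes with $q$ values, known bounds lose a further factor $q^k$. In this paper, we determine the optimal exponent of $q$ for every $k$: allowing polynomial factors in $n$, it is exactly $\max(k-4,0)$. Our proofs build on the residual form of the pseudoinverse of a marginal workload, which was recently used to reconstruct private marginals. We apply the result to distribution testing. For $k\le4$, $k$-wise uniformity can be tested with $\mathrm{poly}(n)\,q^{k/2}/\delta^2$ samples, which is optimal in $q$ and $\delta$. For large $k$, the exponent of $q$ is at least $k-4$, so testing is nearly as hard as learning the marginals.

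## 1 Introduction

Low-order marginals are a standard summary of a high-dimensional distribution, and $k$-wise uniformity is the most basic hypothesis about them. It underlies hashing and derandomization, and testing it is a classical problem in learning theory [1, 2, 3]. Marginals obtained from samples are only approximately correct, so one needs to know what approximately correct marginals imply about the full distribution.

This is the problem of *repair*. Given a distribution with nearly uniform marginals, how much mass must be moved to make them exactly uniform? The question was posed in [4] and has been studied extensively for binary attributes [1, 3, 5]. Testers for $k$-wise uniformity rely on such bounds for their soundness.

Domain size is the main obstacle to extending these results. When each attribute takes $q$ values, existing repairs correct about $q^k$ coefficients per marginal and pay for each one [2]. They say nothing unless the marginal error is below $q^{-k}$. A similar gap appears in testing. One marginal can be tested with about $q^{k/2}$ samples, but known testers for $k$-wise uniformity use at least $q^k$.

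We show that the optimal exponent of $q$ in the cost of repair is $\max(k-4,0)$. We start from two ideas in the reconstruction method of Mullins et al. [6]. First, the pseudoinverse of a marginal workload splits over orthogonal *residuals*, so it can be applied without reference to the full domain. Second, non-negativity can be used *locally*, on marginals. For the upper bound, we reconstruct a dual certificate from its non-negative marginals and control them one order at a time. For the lower bound, we build a cascade in which a tiny error forces larger and larger changes, and we use the pseudoinverse to make the remaining marginals exact.

We then apply these results to testing. The square-root rate $q^{k/2}$ is attainable for $k\le4$ and is impossible for $k\ge9$.

## 2 Preliminaries

Records are elements $x\in[q]^n$, where $q\ge2$ and $n>k\ge2$. We treat $k$ as a constant. Let $\pi$ be the uniform distribution. We identify a signed measure with its density with respect to $\pi$, so its mass is its mean. Norms $\|\cdot\|_s$ are taken under $\pi$.

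### 2.1 Marginals and residuals

For $U\subseteq[n]$, the *marginal* of a function $f$ is $f_U=\mathbb E_\pi[f\mid x_U]$. The *$T$-residual* of $f$ is $\sum_{U\subseteq T}(-1)^{|T\setminus U|}f_U$. Residuals for different sets are orthogonal and sum to $f$. This is the Hoeffding decomposition [7], which was used for marginal workloads in [6, 8]. A function has *degree at most $k$* if it is a sum of functions of $k$ attributes each.

Let $Pf$ be the sum of the residuals of order at most $k$. It is the pseudoinverse reconstruction of $f$ from its $k$-way marginals. It has the same $k$-way marginals as $f$, and it equals $f$ when $f$ has degree at most $k$. Throughout, $B=(3n)^k$.

**Proposition 1.** We have
$$Pf=\sum_{|U|\le k}c_Uf_U,\qquad c_U=(-1)^{k-|U|}\binom{n-|U|-1}{k-|U|}.\tag{1}$$
Moreover, $\sum_U|c_U|\le B$, and $\sum_{U\supseteq T}c_U=1$ whenever $|T|\le k$.

The coefficients do not depend on $q$. The proofs for this section appear in Appendix A.

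### 2.2 Closeness to $k$-wise uniformity

Let $\mathrm{dist}(\mu)$ be the total variation distance from $\mu$ to the nearest $k$-wise uniform distribution. We measure marginal error by
$$\epsilon(\mu)=\max_{|S|=k}\tfrac12\|\mu_S-1\|_1,\qquad \chi(\mu)=\max_{|S|=k}\|\mu_S-1\|_2 .$$
Clearly $\mathrm{dist}(\mu)\ge\epsilon(\mu)$.

**Definition 1.** The *repair exponent* $b(k)$ is the infimum of all $b$ for which there is a constant $C$ such that $\mathrm{dist}(\mu)\le n^Cq^b\epsilon(\mu)$ for all $n$, $q$ and $\mu$.

A *$\delta$-tester* receives independent samples from $\mu$. With probability at least $2/3$, it must accept if $\mathrm{dist}(\mu)=0$ and reject if $\mathrm{dist}(\mu)\ge\delta$.

We use linear programming duality, as O'Donnell and Zhao [3] did for binary attributes.

**Proposition 2.** For every $\mu$ there are a function $Q\ge0$ of degree at most $k$ and a $k$-wise uniform distribution $\nu$ such that $Q\le1$ on the support of $\nu$ and $\mathrm{dist}(\mu)\le\mathbb E_\mu Q-\mathbb E_\pi Q$.

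### 2.3 Repair and testing

For $q=2$, Alon, Goldreich and Mansour [4] proved $\mathrm{dist}(\mu)=O(n^k)\epsilon(\mu)$. Alon et al. [1] and O'Donnell and Zhao [3] improved the factor to $O(n^{k/2})$. This is tight for even $k$ [3, 5] and gives a tester with $O(n^k/\delta^2)$ samples. The argument in [3] uses hypercontractivity, whose constants grow polynomially with $q$.

The closest work to ours is that of Rubinfeld and Xie [2], who extended repair and testing to general product spaces. They bound the distance by a sum of about $(nq)^k$ Fourier coefficients, which gives $b(k)\le k$. We know of no published positive lower bound on $b(k)$. In optimal transport, Gladkov, Kolesnikov and Zimin [9] proved that dual solutions are bounded in the case $n=3$, $k=2$.

## 3 Repairing Marginals over Large Domains

In this section, we determine the repair exponent.

**Pseudoinverse repair.** The standard repair subtracts the reconstructed error and then mixes with $\pi$ to restore non-negativity, following [4].

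**Proposition 3.** $\mathrm{dist}(\mu)\le B\max_{|S|=k}\|\mu_S-1\|_\infty\le Bq^k\epsilon(\mu)$.

This repair only mixes in new mass. It is expensive when the error is concentrated on a few cells, where it would be natural to remove mass instead. However, removing mass disturbs other marginals, and these disturbances may grow.

**A general upper bound.** Our first result limits their growth.

**Theorem 1.** Let $b=\max(k-4,0)$. For every $\eta>0$ there is a constant $C=C(k,\eta)$ such that every distribution $\mu$ on $[q]^n$ satisfies
$$\mathrm{dist}(\mu)\le n^Cq^{\,b+\eta}\,\epsilon(\mu)\qquad\text{and}\qquad \mathrm{dist}(\mu)\le n^Cq^{\,b}\,\chi(\mu).$$

This result is proved (in Appendix B) by expanding the certificate $Q$ with Eq. (1) and averaging under $\nu$ given a set of attributes. Marginals of order $k$ enter with a positive sign. A local non-negativity lemma shows that they absorb the marginals of order $k-1$. Each remaining marginal has order at most $k-2$, so it is at most $q^{k-4}$ times any of its own two-way marginals.

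**A matching lower bound.** For $k\ge5$, the disturbances do grow at this rate.

**Theorem 2.** Let $k\ge5$ and $\eta>0$. There are arbitrarily large $q$, with $n\le q^\eta$ and a distribution $\mu$ on $[q]^n$, such that
$$\epsilon(\mu)\le q^{-(k-4)+\eta}\qquad\text{and}\qquad \mathrm{dist}(\mu)\ge q^{-\eta}.$$

The construction appears in Appendix C and the proof in Appendix D. It is a tree of rare events, each defined on $k-2$ attributes. Conditional on such an event, any $k$-wise uniform distribution is pairwise uniform on the other attributes. We use these pairwise constraints to tie each event to its parent. A parent supports many children at once, so a shortage of mass at the root is multiplied at every level.

The construction also explains the number four. Two of the $k$ attributes are reserved for the pairwise constraints. Two more are lost because each event must itself have uniform two-way marginals, which forces its probability to be at least $q^{-(k-4)}$.

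Theorems 1 and 2, together with $\mathrm{dist}(\mu)\ge\epsilon(\mu)$, give our main result.

**Corollary 1.** For every $k\ge2$, $\;b(k)=\max(k-4,0)$.

## 4 Applications to Testing

By Proposition 3, it is enough for a tester to estimate every cell of every marginal to relative accuracy of order $\delta/B$. This takes $n^{O(k)}q^k\log q/\delta^2$ samples. In this section, we ask whether the marginals need to be learned.

### 4.1 Testing marginals of low order

Testing uniformity of a single $k$-way marginal requires $\Omega(q^{k/2}/\delta^2)$ samples [10], and this bound carries over by appending independent uniform attributes. For $k\le4$ it is attained.

**Theorem 3.** For $k\le4$, there is a $\delta$-tester that uses $n^{O(1)}q^{k/2}/\delta^2$ samples.

### 4.2 Testing marginals of high order

The cascade of Theorem 2 can be hidden among exactly $k$-wise uniform distributions. We do this by moment matching, a standard lower bound technique [11, 12].

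**Theorem 4.** Let $k\ge5$ and $\eta>0$. There are arbitrarily large $q$, with $n\le q^\eta$, for which every $q^{-\eta}$-tester needs at least $q^{k-4-\eta}$ samples.

Consequently, no tester has sample complexity $\mathrm{poly}(n/\delta)\,q^{a}$ with $a<k-4$. For $k\ge9$ this rules out the square-root rate. Both theorems are proved in Appendix D. Table 1 summarizes the results.

| Problem | Previous range | This paper |
|---|---|---|
| Repair, $k\le4$ | $[0,\,k]$ | $0$ |
| Repair, $k\ge5$ | $[0,\,k]$ | $k-4$ |
| Testing, $k\le4$ | $[k/2,\,k]$ | $k/2$ |
| Testing, $k\ge9$ | $[k/2,\,k]$ | $[k-4,\,k]$ |

*Table 1: Optimal exponent of $q$, allowing polynomial factors in $n$ and, for testing, in $1/\delta$.*

## 5 Discussion

We determine how the cost of repairing approximately uniform marginals depends on the domain size. Up to order four the dependence is subpolynomial. Beyond order four, simple pseudoinverse repair is optimal up to a factor $q^4$ and polynomial factors in $n$.

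**Limitations.** We settle the repair exponent for every $k$, but the testing exponent only for $k\le4$. For larger $k$ an additive gap of up to four remains, and for $5\le k\le8$ we do not improve the known range. The power of $n$ in Theorem 1 is large. The lower bounds hold at distance $q^{-\eta}$ for every $\eta>0$, and we do not prove them at constant distance.

**Future Work and Broader Impacts.** Many methods for synthetic data fit a distribution to target marginals approximately. Theorem 2 shows that, over large domains, a very accurate fit can be much farther from every exact fit than its marginal error suggests. One direction for future work is to identify the workloads for which this cannot happen. Another is to determine the testing exponent for $k\ge5$.

## A Marginals, Residuals and Duality

**Proof of Proposition 1.** The coefficient of $f_U$ in $Pf$ is $\sum_{i\le k-|U|}(-1)^i\binom{n-|U|}{i}=c_U$. Before collecting terms there are $\sum_{j\le k}\binom nj2^j\le B$ of them. For the last identity, apply Eq. (1) to a nonzero $T$-residual $f$. It has $f_U=f$ if $U\supseteq T$, and $f_U=0$ otherwise. ∎

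**Proof of Proposition 2.** By the minimax theorem, $\mathrm{dist}(\mu)=\max_{0\le f\le1}(\mathbb E_\mu f-\max_\nu\mathbb E_\nu f)$, where $\nu$ ranges over $k$-wise uniform distributions. By duality, the inner maximum is the minimum of $\mathbb E_\pi Q$ over $Q\ge f$ of degree at most $k$. Hence some $Q\ge0$ has $\mathrm{dist}(\mu)\le\mathbb E_\mu\min(Q,1)-\mathbb E_\pi Q$.

Let $\nu$ be a $k$-wise uniform distribution nearest to $\mu$. Since $\mathbb E_\pi Q=\mathbb E_\nu Q$,
$$\mathrm{dist}(\mu)+\mathbb E_\nu(Q-1)_+\le\mathbb E_\mu\min(Q,1)-\mathbb E_\nu\min(Q,1)\le\mathrm{dist}(\mu).$$
Thus $Q\le1$ on the support of $\nu$. ∎

**Proof of Proposition 3.** Let $\omega=\|P\mu-1\|_\infty$. The measure $\omega+1-P\mu$ is non-negative and has mass $\omega$. Adding it to $\mu$ and normalizing gives a $k$-wise uniform distribution within distance $\omega$ of $\mu$. Now bound $\omega$ by Eq. (1). ∎

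## B Upper Bound Proofs

Fix $Q$ and $\nu$ from Proposition 2. Every marginal $Q_U$ is non-negative, and $Q_\emptyset=\mathbb E_\nu Q\le1$. Since $\nu$ is $k$-wise uniform,
$$\mathbb E_\nu[Q_U\mid x_T]=Q_{U\cap T}\qquad\text{whenever }|U\cup T|\le k.\tag{2}$$
In Eq. (1), sets of size $k$ have coefficient $1$ and sets of size $k-1$ have coefficient $-(n-k)$.

For $|W|=k-1$, let $\Lambda_W=\sum_{U\subsetneq W}Q_U$ and
$$Z_W=\Big((n-k)Q_W-\sum_{l\notin W}\min(Q_{W\cup l},2Q_W)\Big)_++2\sum_{W'}\min(Q_W,Q_{W'}).$$
The last sum is over the at most $kn$ sets $W'$ of size $k-1$ with $|W\cup W'|=k$. Note that $0\le Z_W\le BQ_W$.

**Lemma 1 (Local non-negativity).**

(a) For every family $\mathcal F$ of $(k-1)$-sets,
$$\sum_SQ_S-(n-k)\sum_{W\in\mathcal F}Q_W\ge-\sum_{W\in\mathcal F}Z_W,$$
where $S$ ranges over the $k$-sets containing a member of $\mathcal F$.

(b) For every $x_W$ and $0<\rho\le\frac12$, we have $\nu\big(Z_W>2B\rho^{-k}\Lambda_W\mid x_W\big)\le B\rho$.

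*Proof.* For (a), fix $S$, and let $W^*$ maximize $Q_W(x)$ among the members of $\mathcal F$ contained in $S$. Summing over these members,
$$\sum_W\min(Q_S,2Q_W)\le Q_S+2\sum_{W\ne W^*}\min(Q_W,Q_{W^*}).$$
Now sum over $S$ and use the definition of $Z_W$.

For (b), fix $x_W$. For $l\notin W$, let $a_l$ be the smallest number such that $Q_{W\cup l}\le a_l$ for at least a $\rho$ fraction of the values $x_l$. By Markov's inequality, $a_l\le2Q_W$. Draw the attributes $x_l$ independently, each uniformly from these values, and average Eq. (1) for $Q$.

Each attribute has density at most $1/\rho$. So for $U\not\supseteq W$, the average of $Q_U$ is at most $\rho^{-k}Q_{U\cap W}\le\rho^{-k}\Lambda_W$. Since $Q\ge0$, we obtain
$$(n-k)Q_W-\sum_la_l\le B\rho^{-k}\Lambda_W.$$

Under $\nu(\cdot\mid x_W)$ each $x_l$ is uniform. So with probability at least $1-n\rho$, we have $Q_{W\cup l}\ge a_l$ for all $l$. In that case the first term of $Z_W$ is at most $B\rho^{-k}\Lambda_W$. By Eq. (2), the second term has conditional mean at most $2kn\Lambda_W$. It therefore exceeds $B\Lambda_W/\rho$ with probability at most $\rho$. ∎

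Fix $s\ge1$, and let $M_j$ be the larger of $q^b$ and $\max_{|U|\le j}\|Q_U\|_s$. Then $M_0=q^b$.

**Lemma 2.** For $1\le j\le k$ and $0<\rho\le\frac12$,
$$M_j\le4B^3\rho^{-k}M_{j-1}+B^3\rho^{1/s}M_k.$$

*Proof.* Fix $T$ with $|T|=j$. Let $\mathcal F$ consist of the $(k-1)$-sets $W$ with $|W\cup T|>k$. Divide the sets $U$ in Eq. (1) into three classes:

1. the supersets of $T$;
2. the members of $\mathcal F$, and the $k$-sets that do not contain $T$;
3. all other sets.

No $k$-set contains both $T$ and a member of $\mathcal F$. By Lemma 1(a), class 2 therefore contributes at least $-\sum_{W\in\mathcal F}Z_W$.

Let $\Lambda$ be the sum of $Q_U$ over class 3. Proper subsets of a member of $\mathcal F$ lie in class 3, so $\Lambda_W\le\Lambda$ for $W\in\mathcal F$. Let $Z'_W$ equal $Z_W$ on the event in Lemma 1(b), and zero elsewhere. On the support of $\nu$ we have $Q\le1$, and hence
$$\sum_{U\supseteq T}c_UQ_U\le1+3B^2\rho^{-k}\Lambda+\sum_{W\in\mathcal F}Z'_W.\tag{3}$$

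We apply $\mathbb E_\nu[\,\cdot\mid x_T]$ to Eq. (3) and take $s$-norms. By Eq. (2) and Proposition 1, the left side becomes $Q_T$. Since $Z_W\le BQ_W$, Lemma 1(b) gives
$$\|Z'_W\|_{L^s(\nu)}\le B(B\rho)^{1/s}M_k.$$

It remains to show that $\|\mathbb E_\nu[Q_U\mid x_T]\|_s\le M_{j-1}$ for each $U$ in class 3. There are three cases.

- If $|U\cup T|\le k$, this follows from Eq. (2), because $|U\cap T|<j$.
- If $|U|<j$, it follows from Jensen's inequality.
- Otherwise $j\le|U|\le k-2$ and $|U\setminus T|\ge3$. Choose a pair $R\subseteq U\setminus T$. Non-negativity gives $Q_U\le q^{|U|-2}Q_R\le q^bQ_R$. By Eq. (2), $\mathbb E_\nu[Q_R\mid x_T]=Q_\emptyset\le1$.

There are at most $B$ sets in total, so the lemma follows. ∎

**Proof of Theorem 1.** Suppose $M_k\le KM_j$ with $K\ge1$. Lemma 2 with $\rho=(2KB^3)^{-s}$ gives
$$M_k\le8KB^3(2KB^3)^{sk}M_{j-1}.$$
Starting from $j=k$ and $K=1$, we obtain $M_k\le n^{C(k,s)}q^b$ after $k$ steps.

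By Propositions 1 and 2,
$$\mathrm{dist}(\mu)\le B\max_U|\mathbb E_\mu Q_U-\mathbb E_\pi Q_U|.$$
Each difference is at most $\|Q_U\|_2\,\chi(\mu)$, which proves the second claim with $s=2$. It is also at most $\|Q_U\|_\infty\,\epsilon(\mu)\le q^{k/s}\|Q_U\|_s\,\epsilon(\mu)$, which proves the first claim with $s\ge k/\eta$. ∎

## C The Cascade

Fix $k\ge5$ and put $h=k-2$. Let $J$ be a large integer and $\Delta=cJ$, where the integer $c=c(k)$ is chosen after Lemma 5. Define
$$L_j=J^2+J+\Delta+(2k-5)j\quad(0\le j\le J),\qquad L_{-1}=L_0+2,$$
$$D=\Big\lceil\frac{L_J+\Delta}{k-4}\Big\rceil,\qquad m=hL_J+2.$$
Take $J$ large enough that $D\ge\Delta>2h$. With $J$ fixed, let $p$ be a power of two tending to infinity. Set $\mathbb F=\mathbb F_p$ and $q=p^D$. In exponents written as $O(J)$, the constant depends only on $k$. Other implicit constants may depend on $J$.

### C.1 Blocks and checks

We divide the attributes into *blocks*. There is one block of depth $-1$ and one of depth $0$. For each depth $1\le j\le J$, there are blocks $(j,i,a)$ with $i\le m$ and $a\le p^J$. Thus $n=O(p^J)$.

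A block of depth $j$ has $h$ *core* attributes $y_1,\dots,y_h\in\mathbb F^D$ and $L=L_j$ *auxiliary* attributes. The $l$th auxiliary attribute encodes a vector $t_l$ in $V=\{t\in\mathbb F^h:\sum_it_i=0\}$. Its remaining digits are unused and are kept uniform.

Given matrices $H_1,\dots,H_h\in\mathbb F^{L\times D}$ for each depth, the *label* of a block is $\sum_iH_iy_i$. Its *checks* are
$$\sigma_{l,i}=(H_iy_i)_l-t_{l,i}.$$
Each check depends on two attributes, and the row sums of the array $\sigma$ equal the label. This is the usual device of splitting a long linear equation with auxiliary variables. A *fiber* is the set of block values with a given array $\sigma$. On a fiber, the core is uniform subject to its label.

**Lemma 3.** For large $p$, the matrices can be chosen so that the following hold.

(a) Any $i$ of them placed side by side have rank $\min(L,iD)$.

(b) Each attribute is uniform on every fiber. A mixture of uniform distributions on fibers is pairwise uniform if each single check is uniform under it.

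*Proof.* Choose the matrices at random. With probability $1-o(1)$, (a) holds and any two rows of each $H_i$ are linearly independent.

A linear form is uniform on a fiber unless it equals $\sum\alpha_{l,i}\sigma_{l,i}$ for some array $\alpha$. Such a form involves $t_l$ exactly when row $l$ of $\alpha$ is non-constant. It involves $y_i$ exactly when column $i$ satisfies $\alpha_i^\top H_i\ne0$. We claim that if it involves at most two attributes, then $\alpha$ has at most one nonzero entry. Part (b) then follows by taking expectations of characters.

If all rows are constant, then all columns equal one vector, which annihilates $h-2$ of the matrices. Since $(h-2)D\ge L$, part (a) gives $\alpha=0$.

Otherwise one or two rows are non-constant. Then $\alpha_i^\top H_i=0$ for at least $h-1$ columns, and for all $h$ columns if two rows are non-constant. There are at most $L^2p^{L+2h}$ arrays with at most two non-constant rows. If such an array has a nonzero constant row, all its columns are nonzero, so it satisfies these equations with probability at most $hp^{-(h-1)D}$. By a union bound, with probability $1-o(1)$ none of them does.

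Hence $\alpha$ is supported on its non-constant rows, and every column with $\alpha_i^\top H_i=0$ vanishes. This leaves a single entry. ∎

### C.2 Nodes

We define a tree of depth $J$. A node $v$ of depth $j$ has a block of depth $j$ and a label. Nodes in the same block have distinct labels, which are chosen in Lemma 5. A record *shows* $v$ if this block has this label. Let $\xi_v$ be the indicator of that event and $N_v=p^{-L_j}$ its mass.

Node $v$ also has a set $\mathcal E_v$ of at most $m$ checks outside its block, each with a *target* value. A check *hits* if it equals its target and *misses* otherwise. One check $e_v\in\mathcal E_v$ is distinguished. For the root $r$, the set $\mathcal E_r$ consists of all checks of the depth $-1$ block, with target zero.

Let $\Sigma_v$ be a family of $2|V|^2$ arrays whose row sums equal the label of $v$, and in which any two rows are independent and uniform subject to their sums. To obtain it, fix distinct $\beta_l\in\mathbb F$ and take two disjoint translates of $\{(w+\beta_lw')_l:w,w'\in V\}$.

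We now define the measures used in the construction. In each of them, given all check arrays, the blocks are independent and uniform on their fibers.

**The neutral measure $I_v$** has mass $N_v$. The array of $v$'s block is uniform in $\Sigma_v$, and all other blocks are independent and uniform.

**The miss measure $A_v$** has mass $(1-1/p)N_v$. It makes the following independent choices.

- The array of $v$'s block is uniform in $\Sigma_v$.
- Number the non-target values of each check in $\mathcal E_v$ by $\mathbb Z_{p-1}$. The check $e_v$ gets a uniform value $o$. Each other $e\in\mathcal E_v$ gets $o+g_e$, with independent $g_e$ uniform in $\{0,\dots,p/2-1\}$.
- Each remaining check $e$ takes the value $z$ with probability $(1-\ell_{v,e}(z))/(p-1)$. Here $\ell_{v,e}$ is the law of $e$ under the normalization of the measure $F_v$ defined below. For the root it is uniform.

**Children.** Let $u$ have depth $j<J$, and let $e$ be the $i$th check in $\mathcal E_u\setminus\{e_u\}$. An *outcome* for $e$ consists of the array of $u$'s block and the values of $e_u$ and $e$. Under $A_u$ there are $(p-1)p^{2k-5}$ equally likely outcomes.

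For each outcome and each $a\le p^J$, create a child $v$ in block $(j+1,i,a)$. Let $\mathcal E_v$ consist of $e_u$, $e$ and the checks of $u$'s block, with targets given by the outcome.

**The measure $A_u^+$** draws a record from $A_u$. It then independently redraws each block containing children of $u$, uniformly subject to showing the child whose outcome occurred.

**The hit measure $F_v$** is the restriction of $A_u^+$ to the outcome of the child $v$. Its mass is $N_up^{-(2k-4)}=N_v/p$. For each block containing children of $u$, we have $A_u^+=\sum_vF_v$, summed over the children in that block.

By induction, $\ell_{v,e}$ is uniform unless $e$ lies in an ancestor's block or in the depth $-1$ block. Hence, for large $p$,
$$A_v\le KI_v,\qquad K=2^{m+1}.\tag{4}$$

**Lemma 4.** Let $S$ be a $k$-set containing the core of $v$'s block. Then $I_v$ has the same $S$-marginal as $\xi_v$, and so does $F_v+A_v$ if $v\ne r$. If $v$ is internal, then $A_v^+$ and $A_v$ have the same $S$-marginal.

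*Proof.* In each of these measures, the core is uniform subject to its label and is independent of all arrays. The set $S$ has two more attributes.

Auxiliary attributes of $v$'s block are jointly uniform given the core, because any two rows of the array are independent and uniform subject to their sums. An attribute that is the only member of $S$ in its block is uniform given the other blocks, by Lemma 3(b).

Finally, suppose both attributes lie in one other block. Every check of that block is uniform under $I_v$. It is also uniform under $F_v+A_v$, by the definition of $A_v$. So Lemma 3(b) applies.

For the last claim, each single check is uniform in a block that is uniform subject to its label. So the redrawn blocks are pairwise uniform given everything else, as they were under $A_v$. ∎

### C.3 Exact marginals by pseudoinversion

For internal $u$, define
$$\tau_u=A_u^+-A_u+\sum_{v\text{ child of }u}(A_v-I_v).$$
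Let $\Xi=\sum_v\xi_v$ and $f^0=\mathbf 1[\Xi=0]+\sum_vI_v$.

The children of $u$ have total mass $\sum_vN_v\le mp^{J+1}N_u$. Therefore
$$\sum_{v\text{ of depth }j}N_v\le m^Jp^{-\Delta}\qquad\text{for every }j.\tag{5}$$

**Lemma 5.** The labels can be chosen so that, for every $k$-set $S$, pointwise,
$$|(f^0)_S-1|+\sum_u|(\tau_u)_S|\le p^{-\Delta+O(J)}.$$
The constant in $O(J)$ does not depend on $c$.

*Proof.* We first remove the terms that cancel. Write
$$f^0-1=(\Xi-1)_++\sum_v(I_v-\xi_v).$$
Since $2h>k$, the set $S$ contains at most one core. So $(\Xi-1)_+$ is at most the sum of $\xi_v$ over the nodes whose core is not contained in $S$.

If $S$ contains a core, we apply Lemma 4 to the nodes $v$ of that block. This cancels the terms $I_v-\xi_v$, $\;A_v^+-A_v$ and $F_v+A_v-I_v$. Each remaining term is one of $\xi_v$, $I_v$, $A_v$, $A_v^+$, and none of the nodes that it shows by construction has its core contained in $S$.

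We next bound a remaining term. Let $\varphi_w=(\xi_w)_S/N_w$. By Eq. (4), the $S$-marginal of the term is at most a sum of at most $p^{2k^2}$ expressions
$$Kp^{k^2}N_v\prod_w\varphi_w.$$
Each product is over shown nodes in distinct blocks that meet $S$. The sum accounts for the choice of children in these blocks, and the factor $p^{k^2}$ accounts for the auxiliary attributes in $S$.

Suppose $S$ has $i_w\le h-1$ core attributes of $w$. By Lemma 3(a),
$$\log_p\varphi_w\le\big(L_J-(h-i_w)D\big)_+ .$$
If at most one of these bounds is positive, their sum is at most $L_J-\Delta$, because $D\ge\Delta$. Otherwise, keep one positive bound and replace each of the other positive bounds by $(i_w-2)D-\Delta$, using $L_J\le(h-2)D-\Delta$. Since $\sum_wi_w\le h+2$, the sum is again at most $L_J-\Delta$. Hence
$$N_v\prod_w\varphi_w\le p^{-L_0+L_J-\Delta}=p^{-\Delta+O(J)}.$$

Now choose the labels uniformly at random, distinct within each block. By Eq. (5), at most half of the labels of any block are used. So $\varphi_w$ has conditional mean at most $2$ given any other labels.

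Fix $S$ and $x_S$. Let $X_u$ be the sum of the above expressions over the remaining terms of $\xi_u$, $I_u$ and $\tau_u$. It depends only on the labels of $u$ and its children. These sets of nodes are disjoint for different $u$ of the same depth, and we reveal their labels one $u$ at a time. Then $X_u\le p^{-\Delta+O(J)}$, and its conditional mean is at most $p^{O(J)}N_u$.

By Eq. (5), some $\gamma=p^{-\Delta+O(J)}$ bounds every $X_u$ and also the sum of the conditional means at this depth. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(\sum_uX_u/\gamma)\le e^2$. So $\sum_uX_u>p\gamma$ has probability at most $e^{2-p}$. The number of choices of $S$, $x_S$ and the depth is polynomial in $p$, and a union bound completes the proof. ∎

Since $B=p^{O(J)}$, Proposition 1 and Lemma 5 allow us to choose $c$ so that, pointwise,
$$|Pf^0-1|+\sum_u|P\tau_u|\le\omega:=p^{-J-3}.\tag{6}$$
Given parameters $\theta_u\in[0,1]$ on the internal nodes, let
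$$f^\theta=f^0+\sum_u\theta_u\tau_u,\qquad g^\theta=f^\theta-Pf^\theta+1+\omega.$$
Every $k$-way marginal of $g^\theta$ is exactly the constant $1+\omega$.

It remains to check non-negativity, which we do one node at a time. Let $\theta'_v$ be the parameter of the parent of $v$, with $\theta'_r=0$. Set $\theta_v=0$ and $\tau_v=0$ at the leaves. Then
$$g^\theta=\lambda_*+\sum_v\lambda_v,\qquad \lambda_v=(1-\theta'_v)I_v+(\theta'_v-\theta_v)A_v+\theta_vA_v^++|P\tau_v|-\theta_vP\tau_v.\tag{7}$$
Here $\lambda_*=\mathbf 1[\Xi=0]+\omega-(Pf^0-1)-\sum_u|P\tau_u|$ does not depend on $\theta$, and it is non-negative by Eq. (6).

Put $\bar\theta=1/(2K)$. By Eq. (4), $\lambda_v\ge0$ if $\theta'_v=1$, or if both $\theta'_v$ and $\theta_v$ are at most $\bar\theta$. We use two kinds of parameters.

**Small parameters.** If all $\theta_u\le\bar\theta$, then $\nu^\theta=g^\theta/(1+\omega)$ is a $k$-wise uniform distribution.

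**Dense parameters.** Call an internal node *full* if $\theta_v=1$, and call a leaf full if its parent is full. We say that $\theta$ is *$\kappa$-dense* if:

- every parameter lies in $[0,\bar\theta]\cup\{1\}$;
- the root is full, and the parent of every other full node is full;
- for every full internal node, at least $\kappa p^J$ of the $p^J$ children of each outcome are full.

In this case only $\lambda_r$ can be negative, and $\lambda_r+A_r\ge0$. Let $\mu^\theta$ be the normalization of $g^\theta+A_r$. Since $A_r$ has mass at most $N_r$,
$$\epsilon(\mu^\theta)\le N_r\le p^{-J^2}.\tag{8}$$

## D Lower Bound and Testing Proofs

**Lemma 6.** Fix $\kappa>0$. For large $p$, every $\kappa$-dense $\theta$ satisfies $\mathrm{dist}(\mu^\theta)\ge p^{-\Delta-2J-2}$.

*Proof.* Let $\nu$ be any $k$-wise uniform distribution. The event that $v$ is shown and a given check in $\mathcal E_v$ hits depends on $k$ attributes, so its probability is $N_v/p$. Define the *shortage*
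$$z_v=N_v/p-\nu(v\text{ is shown and all checks in }\mathcal E_v\text{ hit})\ge0.$$

For $e\in\mathcal E_v\setminus\{e_v\}$, let $O_{v,e}$ be the event that $v$ is shown and both $e_v$ and $e$ miss. By a union bound,
$$z_v\le\sum_e\nu(v\text{ is shown, }e_v\text{ hits, }e\text{ misses})=\sum_e\big[(1-1/p)N_v-\nu(O_{v,e})\big].\tag{9}$$

Consider the root. If all its checks hit, then the depth $-1$ block has label zero. This event depends on $k-2$ attributes and has probability $N_r/p^2$. So $z_r\ge N_r/(2p)$.

Now let $u$ be internal. For each $e$, choose one child per outcome. If all checks of such a child hit, then its outcome occurs. The outcomes for $e$ are disjoint subsets of $O_{u,e}$, and the numbers $N_v/p$ of their children sum to $(1-1/p)N_u$. So by Eq. (9), $z_u$ is at most the total shortage of the chosen children.

For full $u$, choose a full child of least shortage for each outcome. This shows that the full children of $u$ have total shortage at least $\kappa p^Jz_u$. Iterating,
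$$\sum_{v\text{ full leaf}}z_v\ge(\kappa p^J)^J\frac{N_r}{2p}=\Omega(p^{-\Delta-J-1}).$$

Let $\Phi$ count the events $O_{v,e}$ that occur, over all full leaves $v$. Each block shows at most one node, so $0\le\Phi\le mn$. Let $Y$ be the sum of $(1-1/p)N_v$ over the same pairs $(v,e)$. By Eq. (5), $Y=O(p^{-\Delta})$. By Eq. (9),
$$\mathbb E_\nu\Phi\le Y-\Omega(p^{-\Delta-J-1}).$$

On the other hand, $\lambda_v\ge A_v$ for every full leaf, and all checks in $\mathcal E_v$ miss under $A_v$. Hence
$$\mathbb E_{\mu^\theta}\Phi\ge\frac{Y}{1+\omega+N_r}\ge Y-O(p^{-\Delta-J-3}).$$
Dividing the difference by $mn=O(p^J)$ proves the lemma. ∎

**Proof of Theorem 2.** Set all $\theta_u=1$. We have $q^{k-4}=p^{J^2+O(J)}$ and $n=p^{O(J)}$. By Eq. (8) and Lemma 6, $\epsilon(\mu^\theta)\le p^{-J^2}$ and $\mathrm{dist}(\mu^\theta)\ge p^{-O(J)}$. Since $p^{O(J)}=q^{O(1/J)}$, it suffices to take $J$ large. ∎

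**Proof of Theorem 4.** Let $t=L_J$, and fix distinct points $a_0,\dots,a_t\in[0,\bar\theta]$. By interpolation, there are weights $w_i$ with $\psi(1)=\sum_iw_i\psi(a_i)$ for all polynomials $\psi$ of degree at most $t$. Define probability distributions
$$\Pi_0\propto\sum_i(w_i)_+\delta_{a_i},\qquad \Pi_1\propto\delta_1+\sum_i(-w_i)_+\delta_{a_i}.$$
They have the same first $t$ moments, and $\Pi_1(\{1\})=2\kappa$ for some $\kappa>0$ that does not depend on $p$.

We compare two experiments.

- In the *null* experiment, all parameters are drawn independently from $\Pi_0$, and the samples come from $\nu^\theta$.
- In the *alternative* experiment, $\theta_r=1$. Going down the tree, each parameter is drawn from $\Pi_1$ if the parent is full and from $\Pi_0$ otherwise. The samples come from $\mu^\theta$.

By Eq. (5) there are at most $p^{L_J}$ nodes. A Chernoff bound then shows that the alternative $\theta$ is $\kappa$-dense with probability $1-o(1)$. By Lemma 6, it suffices to show that the experiments are indistinguishable.

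With each sample, we also reveal which component of Eq. (7) produced it. In the alternative, the added measure $A_r$ counts as part of $\lambda_r$. A sample *touches* $\theta_u$ if its component belongs to $u$ or to a child of $u$. Since $\|P\tau_v\|_1\le B\|\tau_v\|_1$, this has probability at most $\zeta=p^{-J^2+O(J)}$ for every $u$ and $\theta$.

Take $M\le p^{-J}/\zeta$ samples. Call a transcript *good* if it never touches $\theta_r$ and touches no parameter more than $t$ times. In the null experiment, a transcript fails to be good with probability at most
$$M\zeta+p^{L_J}(M\zeta)^{t+1}=o(1).$$

Each component is affine in $\theta$. So, before normalization, the probability of a good transcript is the same polynomial in $\theta$ in both experiments. It has degree at most $t$ in each parameter and does not involve $\theta_r$. Integrating out the parameters from the deepest level upward shows that its expectation is the same in both experiments.

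The normalizations differ by a factor of at most $(1+N_r)^M=1+o(1)$. Hence the experiments are at total variation distance $o(1)$. A tester for distance $p^{-\Delta-2J-2}$ therefore needs $p^{J^2-O(J)}$ samples. Taking $J$ large completes the proof. ∎

**Proof of Theorem 3.** If $\mathrm{dist}(\mu)\ge\delta$, then Theorem 1 gives a $k$-set $S$ with $\|\mu_S-1\|_2\ge\delta/n^C$.

On a domain of size $N$, the collision tester uses $O(\sqrt N/\gamma^2)$ samples to distinguish the uniform density from any density $f$ with $\|f-1\|_2\ge\gamma$, with success probability at least $2/3$ [13]. Run it on every $k$-way marginal with $N=q^k$ and $\gamma=\delta/n^C$, taking the majority of $O(k\log n)$ repetitions. Accept if every marginal is accepted. A union bound over the marginals completes the proof. ∎
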